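# Extended Set Difference: Sharp Bounds from Lower-Dimensional Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended set difference of two compact convex sets $A,B\subset\mathbb R^d$ consists of the sets $X$ that minimize the Hausdorff distance between $A$ and $B\oplus X$. This paper asks by what factor the minimal distance can exceed the corresponding distances for all $k$-dimensional orthogonal projections of $A$ and $B$. For $k\ge2$ and $d\ge k^{12}$, we show that the worst factor is exactly the mean length of an optimal $k$-ary prefix code for $d$ equally likely symbols. For all $2\le k<d$, the same formula holds up to an additive error $O(1/k)$, and this order cannot be improved. The factor is $5/3$ for planar projections in $\mathbb R^3$, and $1+(2\sqrt2+o(1))/d$ for projections onto hyperplanes.

## 1 Introduction

Subtracting a compact convex set $B$ from a compact convex set $A$ means solving $A=B\oplus X$, where $\oplus$ is Minkowski summation. The difference of Hukuhara (1967) is the solution of this equation, and Stefanini (2010) also accepts a solution of $B=A\oplus(-X)$. From dimension two on, both equations may be unsolvable. Beresteanu and Moosavi Ramezanzadeh (2024) therefore define the extended set difference $A\ominus_eB$ as the collection of compact convex sets $X$ that attain the error
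$$\delta(A,B)=\min_X d_H(A,B\oplus X).$$
They show that this operation commutes with orthogonal transformations, and they implement an algorithm for it in the plane.

It is natural to ask what happens under orthogonal projections, or *shadows*. Let $\delta_k(A,B)$ be the supremum of the errors made when a $k$-dimensional shadow of $B$ is subtracted from the corresponding shadow of $A$. Projections preserve sums and do not increase distances, so $\delta_k\le\delta$. For $k=1$ there is no reverse inequality. For example, if $A=[-1,1]^d$ and $B$ is the unit ball, then $\delta_1=0<\delta$. On the other hand, $B$ is a summand of $A$ whenever this is true of all their planar shadows (see Schneider (2014), Section 3.2). Thus $\delta_2=0$ implies $\delta=0$.

Our aim is to find, for $2\le k<d$, the least constant $C(d,k)$ such that
$$\delta(A,B)\le C(d,k)\,\delta_k(A,B)$$
for all compact convex $A,B\subset\mathbb R^d$. The answer involves the number
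$$\kappa(d,k)=\ell+\frac1d\left\lceil\frac{k(d-k^\ell)}{k-1}\right\rceil,\qquad \ell=\lfloor\log_kd\rfloor. \tag{1}$$
This is the mean word length of a $k$-ary Huffman code for $d$ equally likely symbols, and it lies between $\log_kd$ and $\lceil\log_kd\rceil$. We prove that
$$C(d,k)=\kappa(d,k)\quad\text{for } d\ge k^{12},$$
and that
$$\kappa(d,k)\le C(d,k)\le\kappa(d,k)+\frac{300}{k}\quad\text{for all } 2\le k<d.$$
We also show that $C(3,2)=5/3$ and that $C(d,d-1)=1+(2\sqrt2+o(1))/d$. Since $\kappa(d,d-1)=1+2/d$, the exact formula requires some restriction on $d$, and the order $1/k$ is optimal.

The closest earlier work concerns approximately convex functions, which were introduced by Hyers and Ulam (1952). Dilworth, Howard and Roberts (2002) proved that (1) is the best stability constant for functions of $d-1$ variables that satisfy the $k$-point Jensen inequality up to a fixed error. The value $5/3$ in that setting is due to Green (1952). Our lower bound is built from the extremal function of Dilworth, Howard and Roberts. Their upper bound does not transfer, because our errors are proportional to lengths of vectors, and vectors can cancel. A direct adaptation gives only about $2\kappa(d,k)-1$, and our main task is to remove this loss. For the related problem of containment, Chen, Khovanova and Klain (2014) showed that if every $k$-dimensional shadow of $A$ contains a translate of the shadow of $B$, then $\frac dkA$ contains a translate of $B$.

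Our proofs estimate the total length of the partial sums in a summation tree. For real numbers, this quantity and its link with Huffman codes are familiar from numerical summation (see Kao and Wang (2000)). Kovalev (2026) uses a weighted vector version to find Lipschitz retraction constants for spaces of convex sets. We also average over subsets of a fixed size, as in the extensions of Hlawka's inequality by Djoković (1963).

### 1.1 Notations

All compact convex sets are nonempty, $\|\cdot\|$ is the Euclidean norm, and $2\le k<d$. We write $h_A$ for the support function of $A$ and $A|F$ for the orthogonal projection of $A$ onto a linear subspace $F$. The space of continuous, positively homogeneous functions $f:\mathbb R^d\to\mathbb R$ is denoted by $\mathcal H$.

For a finite family $V=(v_1,\dots,v_n)$ of vectors, we put
$$v=\sum_iv_i,\qquad r=\|v\|,\qquad w_i=\|v_i\|,\qquad W=\sum_iw_i,\qquad L=L(V)=W+r.$$
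For a set $S$ of indices, $v_S=\sum_{i\in S}v_i$ and $w_S=\sum_{i\in S}w_i$. With $\gamma_{ij}=2(w_iw_j-\langle v_i,v_j\rangle)\ge0$, we have
$$w_S^2-\|v_S\|^2=\sum_{i<j,\ i,j\in S}\gamma_{ij},\qquad W^2-r^2=\sum_{i<j}\gamma_{ij}. \tag{2}$$
Given $f\in\mathcal H$, we put $D(V)=f(v)-\sum_if(v_i)$. To *split* a vector is to replace it by positive multiples of itself that add up to it. Splitting does not change $D$, $W$ or $r$.

### 1.2 The structure of the paper

Section 2 turns the problem into one about finite families of vectors. Section 3 proves the lower bound, and Section 4 proves the exact formula. Section 5 treats the remaining dimensions and gives examples. Section 6 concludes.

## 2 Shadow Errors

### 2.1 Duality

**Definition 1 (Shadow Errors).** For $f\in\mathcal H$ and a subspace $F\ne\{0\}$, let
$$\delta_F(f)=\inf_{X}\ \max_{u\in F,\ \|u\|=1}|f(u)-h_X(u)|,$$
where $X$ ranges over the compact convex subsets of $F$. Put $\delta(f)=\delta_{\mathbb R^d}(f)$ and $\delta_k(f)=\sup_{\dim F=k}\delta_F(f)$.

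If $f=h_A-h_B$, then $\delta_F(f)=\delta(A|F,B|F)$, so these are the errors of the introduction. Both $\delta$ and $\delta_k$ are 1-Lipschitz in the uniform norm on the sphere. Functions that are smooth away from the origin are dense in $\mathcal H$. For such an $f$, the function $f+R\|\cdot\|$ is sublinear when $R$ is large, so $f=h_A-h_B$ with $B$ a ball. Therefore $C(d,k)$ is also the least constant such that $\delta(f)\le C(d,k)\delta_k(f)$ for all $f\in\mathcal H$. In particular, it does not change if $B$ is required to be a ball.

The next lemma is a homogeneous version of the standard sandwich argument for convex functions (see Baron, Matkowski and Nikodem (1994)). Call a family in an $m$-dimensional subspace *basic* if it has at most $m$ vectors, or if it has $m+1$ vectors and sum zero.

**Lemma 1 (Duality).** *Let $f\in\mathcal H$. Every family $V$ in $F$ satisfies $D(V)\le\delta_F(f)L(V)$. Equality holds for some nonempty basic family of nonzero vectors in $F$.*

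**Proof.** If $|f-h_X|\le t\|\cdot\|$ on $F$, then subadditivity of $h_X$ gives $D(V)\le tL(V)$. This proves the inequality.

Let $m=\dim F$, and let $t\ge0$ be the maximum of $D/L$ over the basic families with $W=1$. It is attained by compactness, and zero vectors can be deleted from a maximizer. It remains to show that $\delta_F(f)\le t$.

Put $g=f+t\|\cdot\|$, and let $v_1,\dots,v_n\in F$ have sum $x$. Consider the polyhedron $\{\lambda\in\mathbb R_+^n:\sum\lambda_iv_i=x\}$. A vertex has at most $m$ nonzero coordinates, so it satisfies $\sum\lambda_ig(v_i)\ge f(x)-t\|x\|$. An extreme direction has at most $m+1$ nonzero coordinates and $\sum\lambda_iv_i=0$, so it satisfies $\sum\lambda_ig(v_i)\ge0$. The point $(1,\dots,1)$ is a convex combination of vertices plus a nonnegative combination of extreme directions. Hence $\sum g(v_i)\ge f(x)-t\|x\|$.

It follows that
$$h(x)=\inf\Big\{\sum_i g(v_i):v_i\in F,\ \sum_i v_i=x\Big\}$$
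lies between $f-t\|\cdot\|$ and $f+t\|\cdot\|$ on $F$. It is finite and sublinear, so it is the support function of a compact convex subset of $F$. ∎

### 2.2 Merging

A *merge* replaces at most $k$ vectors of a family by their sum. Its *cost* is the length of that sum.

**Lemma 2 (Merging).** *Suppose that merges of total cost $P$ turn $V$ into a family whose span has dimension at most $k$. Then*
$$D(V)\le\delta_k(f)\,\big(L(V)+2P\big).$$

**Proof.** If there are no merges, this follows from Lemma 1. Otherwise, let the first merge replace a subfamily $U$ by its sum $z$, producing $V'$. Then
$$D(V)=D(U)+D(V'),\qquad L(U)+L(V')=L(V)+2\|z\|.$$
Apply Lemma 1 to $U$ and induction to $V'$. ∎

We now describe how (1) arises. For an integer $n\ge k$, put
$$\ell=\lfloor\log_kn\rfloor,\qquad \nu=\left\lceil\frac{n-k^\ell}{k-1}\right\rceil,\qquad q=n-k^\ell+\nu. \tag{3}$$
Then $\kappa(n,k)=\ell+q/n$ and $\nu\le q\le\min\{n,k\nu\}$. Thus any $q$ out of $n$ vectors can be merged in $\nu$ groups whose sizes differ by at most one. We call this the *initial round*; it is empty if $\nu=0$. It leaves $k^\ell$ vectors. After $\ell-1$ further rounds, each dividing the number of vectors by $k$, there are $k$ vectors left and Lemma 2 applies.

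## 3 The Lower Bound

We use Propositions 1, 3 and 4 of Dilworth, Howard and Roberts (2002), with their parameters $n=d-1$ and $B=k$. On a $(d-1)$-dimensional simplex $\Sigma$ there is a lower semicontinuous function $H:\Sigma\to[0,\kappa(d,k)]$ that vanishes at the vertices, equals $\kappa(d,k)$ at the barycenter, and satisfies
$$H\Big(\sum_{i=1}^k\lambda_ip_i\Big)\le1+\sum_{i=1}^k\lambda_iH(p_i) \tag{4}$$
for every convex combination of $k$ points of $\Sigma$. We must turn $H$ into a continuous homogeneous function on all of $\mathbb R^d$ without losing the constant.

**Theorem 1 (Lower Bound).** *For all $2\le k<d$, we have $C(d,k)\ge\kappa(d,k)$.*

**Proof.** Fix a unit vector $u$ and $\eta\in(0,1)$. Let $t^+(x)$ and $t^-(x)$ be the positive and negative parts of $\langle x,u\rangle$. Choose $\Sigma$ in the hyperplane $\langle x,u\rangle=1$, with barycenter $u$ and with vertices $a_1,\dots,a_d$ of length at most $1+\eta$. For $M>0$, define
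$$f(x)=2Mt^-(x)+\inf_{p\in\Sigma}\Big\{t^+(x)H(p)+M\|x-t^+(x)p\|\Big\}.$$
This function is nonnegative, positively homogeneous and Lipschitz, and $f(a_i)=0$. Since $H$ is nonnegative and lower semicontinuous, $f(u)\to\kappa(d,k)$ as $M\to\infty$.

Let $x=x_1+\dots+x_k$ and $p_1,\dots,p_k\in\Sigma$. Put $s_i=t^+(x_i)$ and $s=\sum s_i\ge t^+(x)$. Let $p=\sum s_ip_i/s$, or any point of $\Sigma$ if $s=0$. By (4) and $H\ge0$,
$$t^+(x)H(p)\le t^+(x)+\sum_is_iH(p_i).$$
Since $\|p\|\le2$ and $s-t^+(x)=\sum_it^-(x_i)-t^-(x)$, we also have
$$\|x-t^+(x)p\|+2t^-(x)\le\sum_i\big(\|x_i-s_ip_i\|+2t^-(x_i)\big).$$
Add $M$ times the second inequality to the first, and take the infimum over the $p_i$. This gives $f(x)\le\sum_if(x_i)+t^+(x)$.

Thus $D\le r\le L/2$ for families of at most $k$ vectors. For families with sum zero, $D\le0$ because $f\ge0$. By Lemma 1, $\delta_k(f)\le1/2$. The family $(a_1,\dots,a_d)$ has $D=df(u)$ and $L\le d(2+\eta)$, so $\delta(f)\ge f(u)/(2+\eta)$. Let $M\to\infty$ and then $\eta\to0$. ∎

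## 4 The Exact Constant

By Lemmas 1 and 2, it suffices to merge an extremal family at cost at most $(\kappa-1)(W+r)/2$, where $\kappa=\kappa(d,k)$. For $d$ vectors, the triangle inequality gives only $(\kappa-1)W$. We close this gap in two steps. First we show that, when $\delta/\delta_k$ is large, the vectors of an extremal family make acute angles. We then merge such a family at cost $(\kappa-1)r+O(W-r)$, where the implied constant does not depend on the number of rounds.

### 4.1 Extremal Families

Call a family *acute* if its vectors are nonzero and $\langle v_i,v_j\rangle\ge\frac25w_iw_j$ for all $i,j$. An acute family has nonzero sum. The property passes to subfamilies and is preserved by splitting. It is also preserved by merging, since $\langle v_S,v_T\rangle\ge\frac25w_Sw_T\ge\frac25\|v_S\|\|v_T\|$.

**Lemma 3 (Acuteness).** *Suppose that $\delta(f)>12\,\delta_k(f)$. Then every family $V$ of nonzero vectors with $D(V)=\delta(f)L(V)$ is acute.*

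**Proof.** Write $\delta=\delta(f)>0$ and $g=f+\delta\|\cdot\|$. By Lemma 1, the sum of $g$ over any family with sum $v$ is at least $f(v)-\delta r$. The family $V$ attains this bound.

Fix $i\ne j$, and put $u_i=v_i/w_i$, $u_j=v_j/w_j$ and $\sigma=\|u_i+u_j\|$. For small $\varepsilon>0$, replace $v_i,v_j$ by the three vectors
$$v_i-\varepsilon u_i,\qquad v_j-\varepsilon u_j,\qquad \varepsilon(u_i+u_j).$$
The sum of $g$ cannot decrease, so $g(u_i+u_j)\ge g(u_i)+g(u_j)$. Together with Lemma 1 for the pair $(u_i,u_j)$, this gives
$$\delta(2-\sigma)\le f(u_i+u_j)-f(u_i)-f(u_j)\le\frac{\delta}{12}(2+\sigma).$$
Hence $\sigma\ge22/13$, and $\langle u_i,u_j\rangle=\sigma^2/2-1\ge73/169>2/5$. ∎

### 4.2 One Round of Merges

The next lemma charges the cost of a round, beyond $r$, to the decrease in total length. These charges telescope over successive rounds.

**Lemma 4 (One Round).** *An acute family of $km$ vectors can be reduced to $m$ vectors by merges of total cost at most*
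$$r+5(W-W'),$$
*where $W'$ is the total length of the resulting vectors.*

**Proof.** We use induction on $m$. If $m=1$, merge all the vectors at cost $r$. Let $m\ge2$, so that $n=km\ge k+2$. Assume that $v_1$ is a longest vector, and put
$$\tau=\frac{2w_1W}{5r}.$$

**Case 1. Some $k$ of the vectors $v_2,\dots,v_n$ have total length at most $\tau$.** By acuteness,
$$r^2-\|v-v_1\|^2=w_1^2+2\langle v_1,v-v_1\rangle\ge\tfrac45w_1W.$$
In particular $r+\|v-v_1\|\le2r$, and so $r-\|v-v_1\|\ge\tau$.

Merge those $k$ vectors and set $v_1$ aside. There remain $k(m-1)$ vectors with sum $v-v_1$, which we reduce to $m-1$ vectors by induction. No merge increases the total length, so the total cost is at most
$$\tau+\|v-v_1\|+5(W-W')\le r+5(W-W').$$

**Case 2. Any $k$ of the vectors $v_2,\dots,v_n$ have total length greater than $\tau$.** We claim that there is a set $S$ of $k$ indices, with complement $T$, such that
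$$\|v_S\|+\|v_T\|\le r+5\big(w_S-\|v_S\|\big). \tag{5}$$
Given such a set, merge the vectors in $S$, set their sum aside, and apply induction to the vectors in $T$. By (5), the total cost is at most $r+5(W-W')$.

To prove the claim, choose $S$ uniformly at random and put $p=\frac{k(n-k)}{n(n-1)}$. The vectors $y_i=v_i-w_iv/W$ satisfy
$$\sum_iy_i=0,\qquad \sum_i\frac{\|y_i\|^2}{w_i}=\frac{W^2-r^2}{W}.$$
Hence $y_S=\sum_{i\in S}y_i$ satisfies
$$W^2\,\mathbb E\|y_S\|^2=W^2p\sum_i\|y_i\|^2\le p\,w_1W(W^2-r^2). \tag{6}$$

Since $v_1$ is longest, any $k$ vectors of the whole family have total length greater than $\tau$. Averaging gives $W-w_i-w_j\ge(n-2)\tau/k$ for $i\ne j$. For distinct $i,j,l$, the probability that $i,j\in S$ and $l\in T$ is $p(k-1)/(n-2)$. Therefore, by (2),
$$
\begin{aligned}
\mathbb E\big[w_T(w_S^2-\|v_S\|^2)\big]&=p\,\frac{k-1}{n-2}\sum_{i<j}\gamma_{ij}(W-w_i-w_j)\\
&\ge p\,\frac{k-1}{k}\,\tau\,(W^2-r^2)\ \ge\ \frac{p\,w_1W(W^2-r^2)}{5r}.
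\end{aligned}
$$
Comparing this with (6), we find a set $S$ such that
$$W^2\|y_S\|^2\le5r\,w_T(w_S^2-\|v_S\|^2)\le10r\,w_Sw_T\big(w_S-\|v_S\|\big).$$
On the other hand, $Wy_S=w_Tv_S-w_Sv_T$, so
$$
\begin{aligned}
W^2\|y_S\|^2&=\big(w_T\|v_S\|-w_S\|v_T\|\big)^2+w_Sw_T\Big(\big(\|v_S\|+\|v_T\|\big)^2-r^2\Big)\\
&\ge2r\,w_Sw_T\big(\|v_S\|+\|v_T\|-r\big).
\end{aligned}
$$
The last two displays imply (5). ∎

### 4.3 The Main Result

**Theorem 2 (Exact Constant).** *For all $2\le k<d$, we have $C(d,k)\le\max\{\kappa(d,k),12\}$. In particular,*
$$C(d,k)=\kappa(d,k)\qquad\text{whenever } d\ge k^{12}.$$

**Proof.** Let $n=\max\{d,k^{12}\}$, take $\ell$ and $q$ from (3), and put $\theta=q/n\in[0,1]$. Then $\ell\ge12$, and
$$K:=\ell+\theta=\kappa(n,k)=\max\{\kappa(d,k),12\}.$$
Suppose that $\delta(f)>K\delta_k(f)$ for some $f\in\mathcal H$. Lemma 1 gives a basic family $V$ of nonzero vectors in $\mathbb R^d$ with $D(V)=\delta(f)L(V)$. By Lemma 3 it is acute. Its sum is therefore nonzero, so it has at most $d$ vectors. After splitting, we may assume that it has exactly $n$.

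Perform the initial round on the $q$ shortest vectors, at cost at most $\theta W$. Then apply Lemma 4 a total of $\ell-1$ times, which leaves $k$ vectors. The total length never increases and is always at least $r$, so its decreases add up to at most $W-r$. The total cost therefore satisfies
$$P\le\theta W+(\ell-1)r+5(W-r)=(K-1)r+(5+\theta)(W-r).$$
Since $\ell\ge11+\theta$, we have $5+\theta\le(K-1)/2$. Hence $2P\le(K-1)L$, and Lemma 2 gives $\delta(f)\le K\delta_k(f)$, a contradiction.

If $d\ge k^{12}$, then $\kappa(d,k)\ge12$, and Theorem 1 gives equality. ∎

## 5 Shadows of Arbitrary Dimension

### 5.1 A Uniform Bound

When $\kappa(d,k)$ is small, Lemma 3 is not available. Instead we split the long vectors and merge at random.

**Lemma 5 (Sampling).** *Let $v_1,\dots,v_n$ be nonzero, let $s\le n$, and suppose that $w_i\le sW/(6n)$ for all $i$. Then a uniformly random set $S$ of $s$ indices satisfies*
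$$\mathbb E\|v_S\|\le\frac{sL}{2n}.$$

**Proof.** The hypothesis forces $s\ge6$. For $i\ne j$,
$$\mathbb E[w_S\mid i,j\in S]=\frac{sW}{n}+\frac{n-s}{n-2}\Big(w_i+w_j-\frac{2W}{n}\Big)\le\frac{4(s-1)W}{3n}.$$
By (2) and Jensen's inequality,
$$\mathbb E\Big[w_S-\frac{\|v_S\|^2}{w_S}\Big]=\frac{s(s-1)}{n(n-1)}\sum_{i<j}\gamma_{ij}\,\mathbb E\big[w_S^{-1}\mid i,j\in S\big]\ge\frac{3s}{4n}\cdot\frac{W^2-r^2}{W}.$$
Since $\mathbb Ew_S=sW/n$ and $r\le W$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E\|v_S\|\big)^2\le\mathbb Ew_S\cdot\mathbb E\frac{\|v_S\|^2}{w_S}\le\frac{s^2}{n^2}\cdot\frac{W^2+3r^2}{4}\le\frac{s^2(W+r)^2}{4n^2}.\qquad ∎$$

**Theorem 3 (All Dimensions).** *For all $2\le k<d$, we have $C(d,k)\le\kappa(d,k)+300/k$.*

**Proof.** If $k<24$, the claim follows from Theorem 2, since $\kappa(d,k)\ge1$. Let $k\ge24$, and let $V$ be a basic family of nonzero vectors in $\mathbb R^d$. By Lemmas 1 and 2, it suffices to reduce the dimension of its span to at most $k$ by merges of total cost $P$, where
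$$2P\le\big(\kappa(d,k)-1+55/k\big)L. \tag{7}$$

**Case 1. $d<2k$.** Put $s=d-k+1\le k$. Then $\kappa(d,k)=1+s/d$ and $d\ge2s-1$. After splitting, either $V$ has $n=d$ vectors, or it has $n=d+1$ vectors and sum zero. In both cases, merging any $s$ vectors leaves a family whose span has dimension at most $k$. Hence (7) follows if some set $S$ of $s$ indices satisfies
$$\|v_S\|\le\frac{(s+24)L}{2n}.$$

If $s\le24$, take the $s$ shortest vectors. If $s>24$, let $V'$ consist of the vectors of length at most $sL/(12n)$. Let $n'$ be their number and $W'$ their total length. Then $n'\ge n(1-12/s)>n/2$, so $n'\ge s$ and $s/n'\le(s+24)/n$. The triangle inequality gives $L(V')\le L$.

If $W'\le L/2$, take the $s$ shortest vectors of $V'$. Otherwise, every vector of $V'$ has length at most $sW'/(6n')$, and Lemma 5 applies to $V'$. Either way, we obtain $\|v_S\|\le sL/(2n')$, as required.

**Case 2. $d\ge2k$.** Put $n=\lceil(d+1)(1+24/k)\rceil$ and $\omega=kW/(12n)$. Split each $v_i$ into $\lceil w_i/\omega\rceil$ equal pieces. There are at most $d+1+12n/k$ pieces, and this is at most $n$ because $k\ge24$. Split further to obtain exactly $n$ vectors, each of length at most $\omega$.

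Arrange these vectors in uniformly random order, and take $\ell,\nu,q$ from (3). Perform the initial round on the first $q$ positions. Then perform $\ell-1$ rounds in which consecutive blocks of $k$ vectors are merged. Each merge produces a vector $v_S$, where $S$ is uniformly distributed among the sets of some fixed size $s$. These sizes add up to
$$q+(\ell-1)n=(\kappa(n,k)-1)n.$$

Lemma 5 applies to every merge with $s\ge k/2$. This includes all merges after the initial round. It also includes the initial round if $\nu\ge2$, because $q\ge k(\nu-1)+2$ gives $q/\nu\ge k/2+1$. If $\nu=1$, then $2k\le n<k^\ell+k$, so $\ell\ge2$. In this case the single initial merge has expected cost at most $kW/n\le L/k$. Consequently, some ordering satisfies
$$2P\le\big(\kappa(n,k)-1+2/k\big)L.$$

It remains to compare $\kappa(n,k)$ with $\kappa(d,k)$. For integers $j\ge1$ and $k^j\le x\le k^{j+1}$, put $\lambda(x)=j+\frac{k}{k-1}(1-k^j/x)$. This function is continuous, and $0\le\lambda'(x)\le2/x$ between consecutive powers of $k$. At integers, $\lambda(x)\le\kappa(x,k)\le\lambda(x)+1/x$. Since $n/d\le1+26/k$,
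$$\kappa(n,k)-\kappa(d,k)\le2\ln(n/d)+1/n\le53/k.$$
This proves (7). ∎

### 5.2 Hyperplanes

**Theorem 4 (Hyperplane Shadows).** *We have $C(3,2)=5/3$. For every $d\ge3$,*
$$1+\frac{2\sqrt2}{d+\sqrt d}\ \le\ C(d,d-1)\ \le\ 1+\frac{2\sqrt2}{d}.$$
*In particular, $C(d,d-1)>\kappa(d,d-1)=1+2/d$ for all $d\ge6$.*

**Proof.** Let $k=d-1$.

**Step 1. Reduction to a pair.** A basic family $V$ determines vectors $z_0,\dots,z_d$ with sum zero and total length $L$. If $V$ has $d+1$ vectors, take these. Otherwise, pad $V$ with zeros to $d$ vectors and append $-v$.

For any $i\ne j$, one merge of cost $\|z_i+z_j\|$ reduces the dimension of the span to at most $d-1$. If both vectors belong to $V$, merge them. If $z_i$ is the appended vector, merge the $d-1$ members of $V$ other than $z_j$. By Lemma 2,
$$D(V)\le\delta_{d-1}(f)(L+2\mu),\qquad\text{where }\mu=\min_{i\ne j}\|z_i+z_j\|.$$

**Step 2. Dimension three.** Hlawka's inequality states that
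$$\|z_1+z_2\|+\|z_1+z_3\|+\|z_2+z_3\|\le\|z_1\|+\|z_2\|+\|z_3\|+\|z_1+z_2+z_3\|.$$
For $d=3$ the right side is $L$, so $\mu\le L/3$ and $C(3,2)\le5/3=\kappa(3,2)$. Theorem 1 gives equality.

**Step 3. The upper bound.** We show that $\mu\le\sqrt2L/d$. Assume that $\mu>0$, and relabel so that $z_0$ is shortest. For $i\ge1$ we have $2\|z_i\|\ge\|z_i+z_0\|\ge\mu$. Thus $\|z_i+z_j\|\ge\mu$ for all $i,j\ge1$, including $i=j$.

Choose a probability vector $(p_1,\dots,p_d)$ that minimizes
$$\frac12\sum_{i,j=1}^dp_ip_j\|z_i+z_j\|^2=\sum_ip_i\|z_i\|^2+\Big\|\sum_ip_iz_i\Big\|^2.$$
Let $\rho\ge\mu^2/2$ be the minimum, and put $b=\sum p_iz_i$ and $R=(\rho+2\|b\|^2)^{1/2}$. The first-order condition is $\|z_i\|^2+2\langle z_i,b\rangle\ge\rho+\|b\|^2$ for $i\ge1$. Equivalently, $\|z_i+b\|\ge R$. Expanding and using the Cauchy–Schwarz inequality, we get
$$R^2\|z_i\|^2-\big(R^2-\langle z_i+b,b\rangle\big)^2\ge\big(\|z_i+b\|^2-R^2\big)\big(R^2-\|b\|^2\big)\ge0.$$
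Therefore
$$R\|z_i\|+\langle z_i,b\rangle\ge R^2-\|b\|^2=\rho+\|b\|^2\ge R\sqrt\rho.$$
Sum over $i\ge1$, and note that $\sum_{i\ge1}\langle z_i,b\rangle=-\langle z_0,b\rangle\le R\|z_0\|$. This gives $L\ge d\sqrt\rho\ge d\mu/\sqrt2$.

**Step 4. The lower bound.** Let $x_1^*\ge\dots\ge x_d^*$ be the absolute values of the coordinates of $x$. Define
$$\varphi(x)=\max\{\sqrt2\,x_2^*,\ \sqrt d\,x_d^*\}+\sqrt2\,x_d^*,\qquad f=2\varphi-\|\cdot\|\in\mathcal H.$$
Suppose that $x=y_1+\dots+y_{d-1}$. For each $y_j$, mark one coordinate of largest absolute value. Some coordinate is never marked, so $x_d^*\le\sum_j(y_j)_2^*$. The maximum in the definition of $\varphi(x)$ is at most $\|x\|$, and hence
$$\varphi(x)\le\|x\|+\sum_j\varphi(y_j).$$
It follows that $D\le L$ for families of at most $d-1$ vectors. The same holds for families with sum zero, because $\varphi\ge0$. By Lemma 1, $\delta_{d-1}(f)\le1$. The standard basis has $L=d+\sqrt d$ and $D=L+2\sqrt2$, which gives the lower bound. ∎

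### 5.3 Consequences and Examples

The constant $C(d,k)$ also measures, to within one, how far the extended set difference is from commuting with projections.

**Proposition 5 (Shadows of Solutions).** *For each $k$-dimensional subspace $F$, choose $X_F\in(A|F)\ominus_e(B|F)$, with the difference taken inside $F$. Then every $X\in A\ominus_eB$ satisfies*
$$\sup_Fd_H(X|F,X_F)\le\big(C(d,k)+1\big)\,\delta_k(A,B).$$
*No factor smaller than $C(d,k)-1$ works for all $A$ and $B$, even if $X$ may be chosen freely among all compact convex sets.*

**Proof.** Let $f=h_A-h_B$. On the unit sphere of $F$ we have $|h_{X_F}-f|\le\delta_k(A,B)$, and every unit vector lies in some $F$. Hence every compact convex set $X$ satisfies
$$\Big|\sup_Fd_H(X|F,X_F)-d_H(A,B\oplus X)\Big|\le\delta_k(A,B).$$
Both claims now follow from the definition of $C(d,k)$. ∎

**Example 1 (Planar Shadows).** Let $d=2^\ell+j$ with $\ell\ge12$ and $0\le j<2^\ell$. By Theorem 2,
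$$\delta(A,B)\le\Big(\ell+\frac{2j}{d}\Big)\,\delta_2(A,B).$$
The constant is best possible, even when $B$ is a ball.

**Example 2 (Bounded Loss).** Let $d\to\infty$, and fix $\alpha\in(0,1)$. By Theorems 1 and 3, if $k/d\to\alpha$, then $C(d,k)\to2-\alpha$. If $k=\lceil d^\alpha\rceil$, then $C(d,k)\to\lceil1/\alpha\rceil$. More generally, $C(d,k)$ stays bounded if and only if $k$ is at least a fixed positive power of $d$.

## 6 Conclusions and Limitations

The error of the extended set difference is determined by $k$-dimensional shadows up to the factor $C(d,k)$. This factor equals the Huffman length $\kappa(d,k)$ for $d\ge k^{12}$, and it exceeds $\kappa(d,k)$ by at most $300/k$ otherwise. Hence $C(d,k)-\kappa(d,k)\to0$ as $d\to\infty$, uniformly in $k$.

We have not found the exact value for $k<d<k^{12}$, except when $(d,k)=(3,2)$. Theorem 4 shows that it is not always given by (1). The exponent $12$ and the constant $300$ have not been optimized. The upper bounds rely on the inner product, so they do not cover Hausdorff distances defined by other norms.
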